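# Relay: The Price of Elasticity in Collaborative Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collaborative learning method is *elastic* if clients may join and leave during training. We determine what this freedom costs. Clients from $K$ unknown clusters visit a server in adversarial order. Each computes $T$ stochastic gradients, too few to train alone, and should leave with an $\varepsilon$-stationary point of its own nonconvex loss. We show that the number of failed visits follows a staircase. For tight clusters, $K$ subpolynomial but superpolylogarithmic in $1/\varepsilon$, and $T=K^{\gamma}\sigma^2/\varepsilon^2$ with $\frac1{j+1}<\gamma<\frac1j$, the minimax number of failures is $\varepsilon^{-2j+o(1)}$. With known cluster labels it is $\varepsilon^{-2+o(1)}$ for every $\gamma$. Matching the known-label exponent therefore requires clients to stay long enough to check about $\sqrt K$ models, and this suffices. If they can check about $K$ models, we also obtain the optimal linear speedup. Our algorithms need no separation between clusters.

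## 1 Introduction

Consider $n$ clients, where client $i$ wants a stationary point of its own loss $f_i:\mathbb R^d\to\mathbb R$. Working alone, it needs order $L\Delta\sigma^2/\varepsilon^4$ stochastic gradients [1]. Clients with similar losses can hope to divide this work, provided that they find each other.

Several methods choose collaborators from gradient information and have convergence guarantees [2–5]. In these analyses, the client being helped is present from the first iteration to the last, so it can keep checking its helpers. Hashemi, He and Jaggi [2] put forward a stronger goal for their method CoBo, namely *elasticity*: the population should be allowed to change during training. Their convergence theorem, however, concerns a fixed population.

Elasticity changes the problem. A model must be handed from one short-lived client to the next, and no client sees the whole training run. Two clusters may agree at every point examined so far and disagree at the next one. A newcomer may not even have time to try all the stored models.

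We formulate elastic collaboration as an online problem and prove the following.

- **Upper bound.** For every $j\ge1$ there is an algorithm, Relay, in which each client makes about $K^{1/(j+1)}$ accurate gradient measurements and only $K^{O(j)}(L\Delta/\varepsilon^2)^j$ visits fail.
- **Lower bound.** With fewer than about $K^{1/j}$ measurements per client, every randomized algorithm suffers $(L\Delta/\varepsilon^2)^j/K^{O(1)}$ failures. This holds even if losses are identical within clusters and the arrival order is drawn in advance.
- **Linear speedup.** With about $K$ measurements per client, the number of failures matches the optimum for known labels, including its dependence on $K$.

These statements hold up to logarithmic factors and assume tightly aligned clusters. Section 3 gives the dependence on the alignment constant.

## 2 Problem formulation

A population of clients is fixed in advance and is partitioned into at most $K$ unknown clusters. The server runs $n$ *sessions*, one after another. In each session:

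1. An adversary, who sees the entire past, selects a client $i$ without revealing its identity or cluster.
2. The server requests at most $T$ stochastic gradients of $f_i$ at adaptively chosen points.
3. The client leaves with a model $x$.

The session *fails* if $\|\nabla f_i(x)\|>\varepsilon$. The server has unlimited memory and knows the numerical parameters of the problem.

With smoothness $L$, initial gap $\Delta$ and noise variance $\sigma^2$, put
$$A=\frac{L\Delta}{\varepsilon^2},\qquad B=\frac{\sigma^2}{\varepsilon^2},\qquad s=\frac TB .$$
Training takes about $A$ accurate steps, and one accurate gradient costs about $B$ samples. The *stay* $s$ is thus the number of accurate gradients that a client can afford.

Throughout, $K\ge2$, and $\varepsilon$ is small enough that $A\ge3$ and $B\ge\sqrt A$. The failure probability is $\delta$, and the depth $j$ is a fixed integer. Constants $c,C$ may depend on $j$, and $\tilde O$ hides powers of $\iota=\lceil C\log(nKA/\delta)\rceil$.

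### 2.1 Algorithm

Relay uses three objects, which depend on an accuracy $\tau$.

**Probes.** Let $\psi_G(v)=v/\max\{\|v\|,G\}$. A *probe* is a finite list of pairs $(y,G)$ with $G\ge\varepsilon$. The *response* of a loss $f$ is the list of vectors $\psi_G(\nabla f(y))$. A client *measures* a probe by estimating each gradient to accuracy $\tau G/2$ and applying $\psi_G$.

The distance between two responses is the largest Euclidean distance between corresponding entries, or zero if there are no entries. We identify a point $y$ with the probe consisting of $(y,\varepsilon)$. To *serve* a point is to end the session with that model.

**Paths.** A *path* starts at $y_0=x^0$. A *step along* $v$ moves its tip by $-\eta v/\|v\|$, where $\eta=\varepsilon/(32L)$. The path is *complete* after $P=\lceil2048A\rceil$ steps.

A complete path is summarized by a probe called its *sketch*. Let $\bar m=\lfloor\log_2\sqrt P\rfloor$. For each $0\le m\le\bar m$, the sketch contains $48(\bar m+1)2^m\iota$ pairs $(y_t,2^m\varepsilon)$, with the indices $t$ independent and uniform in $\{0,\dots,P-1\}$.

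**Nets.** A *net of radius $r$* assigns each incoming measurement to the oldest center within distance $r$. If there is none, the measurement becomes a center. The measurements assigned to one center form a *cell*.

Fix an integer $1\le g\le\lceil\log_2K\rceil$ and set
$$\lambda=K^{1/g},\qquad S=\lceil g\lambda\log_2K\rceil,\qquad k=\lfloor K^{1/(j+1)}\rfloor+1,$$
$$q=k(S+1),\qquad w=K^3\iota,\qquad \tau=\frac1{1500g}.$$

A *node* holds a list $Z$ of probes, initially empty, and a net of radius $2\tau$ on measurements of $Z$. It is *full* when $|Z|=q$.

There is also one *learner*. It holds a list $Z^*$, initially empty, and a net of radius $1/50$ on responses to $Z^*$. Each of its cells owns a path. The *library* consists of $Z^*$, the point $x^0$, and the tips of these paths.

Whenever a list grows, the cells of its net are discarded together with everything they own.

> **Algorithm 1: Relay of depth $j$.** Each session calls Visit on the root, a node of level $j$. A client that is not served leaves with $x^0$.
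>
> **Visit**(node of level $\ell$ with list $Z$)
>
> 1. Measure $Z$. If a point in $Z$ has a measurement of norm at most $1/2$, serve it. Otherwise find the client's cell.
> 2. If $\ell\ge1$, the cell owns a path.
>    - Measure its tip, and serve the tip if the norm is at most $1/2$.
>    - Otherwise assign this measurement to a *subcell*, using a second net of radius $2\tau$. Each subcell owns a node of level $\ell-1$. Visit that node.
>    - If that node is now full, step the path along the subcell's center and discard all subcells of the cell. If the path is now complete, append its sketch to $Z$.
> 3. If $\ell=0$, the cell owns a table. Measure a uniformly random library probe, without serving, and store the result if the table has no entry for it.
>    - If the result is farther than $14g\tau$ from the entry, append the probe to $Z$.
>    - Otherwise, if this is the $w$-th visit to the cell, call Learn.
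>
> **Learn**(table)
>
> 4. Find the table's cell in the learner's net. Let $v$ be the table's entry at the tip of that cell's path.
> 5. If $\|v\|\le1/4$, append the tip to the calling node's list. Otherwise step along $v$ and discard the cells of all level-0 nodes. If the path is now complete, append its sketch to $Z^*$.

No loss can decrease along all of a complete path, so a sketch exposes a disagreement between clusters. When few clusters are arriving, level 0 assembles their short visits into full tables, and the learner trains on these. When many clusters are arriving, nodes fill up. Each step at the next level is then supported by many clusters, so the resulting sketch separates many clusters at once.

## 3 Theoretical results

**(A1) Smoothness.** Every $f_i$ has an $L$-Lipschitz gradient.

**(A2) Noise.** Each request returns a fresh unbiased estimate of $\nabla f_i(x)$ with mean squared error at most $\sigma^2$.

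**(A3) Initial gap.** For a known point $x^0$, every client satisfies $f_i(x^0)-\inf f_i\le\Delta$.

**(A4) Alignment.** Clients $i,i'$ in the same cluster satisfy
$$\|\nabla f_i(x)-\nabla f_{i'}(x)\|\le M\,\|\nabla f_i(x)+\nabla f_{i'}(x)\|\qquad\text{for all }x .$$

Condition (A4) is the within-cluster condition of [2]. The usual model of identically distributed clients within each cluster has $M=0$. We assume nothing about clients in different clusters.

**Theorem 1 (upper bound).** *Assume (A1)–(A4) with $M\le10^{-4}/g$. Relay of depth $j$ can be run with stay*
$$s=\tilde O\big(K^{\frac1{j+1}+\frac1g}\big).$$
*With probability at least $1-\delta$, at most $\tilde O(K^{4j+6}A^j)$ sessions fail.*

The horizon $n$ enters only through logarithms. The factor $K^{1/g}$ is $K^{O(M)}$ for small constant $M$, and it is bounded when $M=O(1/\log K)$.

**Theorem 2 (lower bound).** *For every $j\ge1$ there is $c>0$ such that the following holds whenever*
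$$1\le s\le \frac{c\,\min\{K^{1/j},A\}}{\log^{12}A}.$$
*In a sufficiently large dimension, there are a random population satisfying (A1)–(A4) with $M=0$ and a random schedule, both drawn in advance, with*
$$\frac{c\,A^j}{s\log^{6j+6}A}\le n\le A^j$$
*sessions. Every algorithm fails each of these sessions with probability at least $4/5$.*

The hard population arrives in waves. The clusters of a wave share a hard loss on the relevant region. A model found in an earlier wave helps only a small fraction of them, and no query can test many such models at once. The server therefore starts over in every wave, and nesting the construction gives about $A^{j-1}$ waves.

**Corollary 3 (the staircase).** *Fix $L,\Delta,\sigma$ and $\frac1{j+1}<\gamma<\frac1j$, and let $\varepsilon\to0$. Suppose that*
$$(\log A)^{\omega(1)}\le K\le A^{o(1)},\qquad M\le\frac{10^{-4}}{\lceil\log_2K\rceil},\qquad A^j\le n\le A^{O(1)} .$$
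*For $T=\lceil K^\gamma B\rceil$, the minimax expected number of failed sessions, over all dimensions, is*
$$A^{j+o(1)}=\varepsilon^{-2\lfloor1/\gamma\rfloor+o(1)} .$$
*If cluster labels are revealed, it is $A^{1+o(1)}$.*

For longer stays, a second algorithm also attains the right dependence on $K$.

**Theorem 4 (linear speedup).** *Assume (A1)–(A4) with $M\le10^{-5}/g^3$. There is $s_0=\tilde O(K^{1+2/g})$ such that, for every $s\ge s_0$, the algorithm of Appendix A.5 fails at most $\tilde O(K^{1+2/g}A/s)$ sessions with probability at least $1-\delta$.*

For $g=\lceil\log_2K\rceil$ this is $\tilde O(KA/s)$. Appendix A.4 shows that $\tilde\Omega(KA/s)$ failures are unavoidable even with known labels, for $s\le cA/\log^{12}A$. With this $g$, all but one percent of the sessions succeed at a budget of
$$T=\tilde O\Big(\frac Kn\cdot\frac{L\Delta\sigma^2}{\varepsilon^4}+\frac{K\sigma^2}{\varepsilon^2}\Big).$$
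The first term is the cost of training alone divided by the average cluster size, whatever the order of arrival.

## 4 Related Work

**Personalized and clustered federated learning.** Sattler et al. [6] split clients where joint training stalls, which is the closest precedent for our use of complete paths. Ghosh et al. [7] and Werner et al. [3] prove rates under cluster separation. Even et al. [8] study the optimal sample complexity of collaboration. Philippenko et al. [4] and Kiselman and Levy [5] adapt collaboration weights for a client that remains present. We know of no earlier trade-off between length of stay and number of failed clients.

**Changing populations.** Work on client unavailability, such as [9], trains one shared model. In lifelong learning [10], a new task may take enough samples to be solved from scratch. Our clients cannot.

**Lower bounds.** We use the zero-chain and random-rotation method of Carmon et al. [11] and the Bernoulli noise of Arjevani et al. [1]. Their chain has gradients as large as $\sqrt{L\Delta}$, which would make clusters cheap to recognize. We construct a chain, built on a binary tree, whose gradients are $\tilde O(\varepsilon)$ everywhere.

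**Borrowed techniques.** Lemma 3 is a ball-growing argument in the style of [12], and the random radii in Appendix A.5 follow [13]. Layered trade-offs are familiar from dynamic data structures [14]. Assembling tables from partial views resembles population recovery [15]. Sampling at all dyadic accuracies is known in property testing as Levin's work investment strategy. The set system in our lower bound is a nested form of a random cover-free family [16].

## 5 Conclusions

Elastic collaboration is possible without knowing or separating the clusters, and its cost is governed by how long clients stay. In the regime of Corollary 3, the number of failures gains a factor of about $L\Delta/\varepsilon^2$ each time the stay drops through one of $K^{1/2},K^{1/3},\dots$ measurements.

**Limitations.** The upper bounds require small $M$ and do not cover the full range $M^2<1/5$ stated in [2]. Theorems 1 and 2 match only up to powers of $K$ and logarithms. The lower bound uses high dimension and clusters that are not separated. We count stochastic gradients in sequential sessions and do not analyze wall-clock time. We report no experiments.

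## A Theory

Fix one client in each cluster $a$ and call its loss $F_a$. The response of cluster $a$ means the response of $F_a$. For a list $Z$ of probes, let $d_Z(a,b)$ be the distance between the responses of $a$ and $b$. This is a pseudometric, and it can only increase when $Z$ grows.

### A.1 Three lemmas

We use the following fact [17]. Given independent copies of a random vector with total variance at most $\sigma^2$, the geometric median of block means has error at most $\nu$ with probability at least $1-e^{-\iota}$, using $O((1+\sigma^2/\nu^2)\iota)$ samples.

**Lemma 1 (measurements).** *Let $M\le\tau/6\le1/3$. If the gradient estimates have the prescribed accuracy, a measurement is within $\tau/2$ of the client's response and within $\tau$ of its cluster's response. For $1/\tau=\tilde O(1)$, measuring a point or a sketch costs $\tilde O(B)$ samples.*

*Proof.* The map $\psi_G$ is a scaled projection onto a ball, so it is $1/G$-Lipschitz. This gives the first claim.

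Let $v,v'$ be gradients of two clients in one cluster, with $\|v\|\le\|v'\|$. By (A4), $\|v-v'\|\le2M\|v\|/(1-M)\le3M\|v\|$. Replacing $G$ by $\max\{G,\|v\|\}$ changes neither $\psi_G(v)$ nor $\psi_G(v')$. Hence these vectors are within $3M\le\tau/2$ of each other.

A point costs $\tilde O(B)$. A sketch costs $\sum_{m\le\bar m}\tilde O(2^m(1+4^{-m}B))=\tilde O(\sqrt A+B)=\tilde O(B)$. ∎

With accurate estimates, a served point is therefore $\varepsilon$-stationary. Also, a net of radius at least $2\tau$ has at most $K$ cells, since its centers come from different clusters.

Consider a complete path with steps along vectors $v_t$, where $1/4\le\|v_t\|\le1$. Cluster $b$ *supports* step $t$ if $\|\psi_\varepsilon(\nabla F_b(y_t))-v_t\|\le1/16$.

**Lemma 2 (sketches).** *With probability at least $1-Ke^{-\iota}$, the sketch $p$ has the following property. For every cluster $a$ there is a step $t$ such that $d_p(a,b)\ge1/16$ for all clusters $b$ supporting $t$.*

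*Proof.* Fix $a$ and put
$$e_t=v_t/\|v_t\|,\qquad c_t=\langle\nabla F_a(y_t),e_t\rangle,\qquad \nu_t=\max\{\|\nabla F_a(y_t)\|,\varepsilon\},\qquad \Sigma=\sum_t\nu_t .$$
By (A1) and (A3),
$$\sum_tc_t\le\frac\Delta\eta+\frac{PL\eta}2\le\frac{P\varepsilon}{32}\le\frac\Sigma{32}.$$
Call $t$ *bad* if $c_t\le\nu_t/8$, and let $\Sigma'$ be the sum of $\nu_t$ over bad $t$. Then $\sum_tc_t\ge(\Sigma-\Sigma')/8-\Sigma'$, so $\Sigma'\ge\Sigma/12$.

We claim that
$$\sum_{t\text{ bad}}\min\{\nu_t,\sqrt P\varepsilon\}\ge P\varepsilon/24.\tag{1}$$
This is immediate if $\nu^*=\max_t\nu_t\le\sqrt P\varepsilon$. Otherwise, since consecutive $\nu_t$ differ by at most $\varepsilon/32$, at least $\sqrt P$ of them are at least $\nu^*/2$. Thus $\Sigma\ge\sqrt P\nu^*/2$. Now (1) follows from $\min\{\nu_t,\sqrt P\varepsilon\}\ge\nu_t\sqrt P\varepsilon/\nu^*$.

Let $\beta_m$ be the fraction of indices that are bad and have $\nu_t\ge2^m\varepsilon$. By (1), $\sum_{m\le\bar m}2^m\beta_m\ge1/48$. So some $m$ has $\beta_m\ge2^{-m}/(48(\bar m+1))$. With probability at least $1-e^{-\iota}$, the sketch contains $(y_t,2^m\varepsilon)$ for one such index $t$.

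Let $u$ be the response of $a$ to this pair. Then $\langle u,e_t\rangle\le1/8$. Let $b$ support $t$, and put $z=\psi_\varepsilon(\nabla F_b(y_t))$.

- If $m=0$, then $\langle z,e_t\rangle\ge3/16$, so $\|u-z\|\ge1/16$.
- If $m\ge1$, then $u$ is a unit vector and $\langle u,z\rangle\le3/16$. The response of $b$ is $\theta z$ for some $\theta\in[0,1]$, which is at distance at least $13/16$ from $u$.

A union bound over $a$ finishes the proof. ∎

Fix $r>0$ and let $N_Z(a,i)=\#\{b:d_Z(a,b)\le ir\}$. For $Z\subseteq Z'$, say that $a$ *$r$-shrinks* from $Z$ to $Z'$ if $N_Z(a,i)\ge(1+1/\lambda)N_{Z'}(a,i)$ for some $1\le i\le g$.

**Lemma 3 (shrinking).**

*(a) As a list grows, a cluster $r$-shrinks over at most $S$ disjoint time intervals.*

*(b) If $d_Z(a,b)\le r$ and $d_{Z'}(a,b)>2gr$, then $a$ or $b$ $r$-shrinks from $Z$ to $Z'$.*

*Proof.* (a) The sum $\sum_{i=1}^g\log_2N_Z(a,i)$ lies in $[0,g\log_2K]$ and never increases. Each shrink lowers it by at least $\log_2(1+1/\lambda)\ge1/\lambda$.

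(b) Let $n_i=\max\{N_{Z'}(a,i),N_{Z'}(b,i)\}$. Since $n_0\ge1$ and $n_g\le K$, some $1\le i\le g$ has $n_i\le\lambda n_{i-1}$. By symmetry, assume $n_{i-1}=N_{Z'}(b,i-1)$. The $d_{Z'}$-balls of radius $ir$ about $a$ and $(i-1)r$ about $b$ are disjoint. Both lie in the $d_Z$-ball of radius $ir$ about $a$. Hence $N_Z(a,i)\ge N_{Z'}(a,i)+n_i/\lambda$. ∎

### A.2 Proof of Theorem 1

We work on the event that:

- all gradient estimates are accurate;
- all sketches satisfy Lemma 2;
- whenever a cluster makes $K^2\iota$ visits to one level-0 cell, these visits measure every library probe.

The library does not change during the life of a level-0 cell. Up to the first violation of these conditions, it has at most $K^2$ probes, as shown below. Each random choice is made after the adversary has selected the client. So a given probe is missed by a cluster's first $K^2\iota$ visits with probability at most $e^{-\iota}$. A union bound over $\operatorname{poly}(n,K,A,\iota)$ possible first violations shows that the event has probability at least $1-\delta$.

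**Tables.** A table passed to Learn comes from a cell with $w=K^3\iota$ visits. Some cluster made at least $K^2\iota$ of them, and so measured the entire library without a conflict. The table is within $14g\tau+\tau\le1/100$ of that cluster's response. Call it the table's cluster.

**The learner.** Two tables of the same cluster are within $1/50$, so the learner has at most $K$ cells. Clusters whose tables share a cell satisfy $d_{Z^*}\le6/100<1/16$. Each step is supported by its table's cluster.

By Lemma 2, each completed path therefore raises the distance of some pair of clusters from below $1/16$ to at least $1/16$. Hence $|Z^*|\le\binom K2$. The library has at most $\binom K2+K+1\le K^2$ probes, and the learner takes at most $K^3P$ steps in total.

**Full nodes.** Say that a node has *seen* a cluster if one of its clients was assigned to a cell of the node. We claim that a full node of level $\ell$ has seen at least $k^{\ell+1}$ clusters. Put $r=6\tau$. Clusters that share a cell satisfy $d_Z\le r$.

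Let $\ell=0$. The list grows in two ways.

- A conflict in line 3 involves two clusters of the cell whose distance on the new probe exceeds $14g\tau-2\tau\ge2gr$. By Lemma 3, one of them $r$-shrinks. Charge the probe to that cluster.
- A point appended in line 5 is charged to the table's cluster. Every later measurement of this point by that cluster has norm at most $1/4+1/100+\tau<1/2$. The cluster never enters a cell of this node again.

Each cluster is charged at most $S+1$ times, so a full node has seen at least $q/(S+1)=k$ clusters.

Let $\ell\ge1$, and consider a complete path in one cell. Step $t$ was caused by a full child. By induction, that child saw a set $\mathcal K_t$ of at least $k^\ell$ clusters. Their responses at the tip are within $3\tau$ of the subcell's center, so they all support step $t$.

Appending the sketch makes at least $k^\ell$ seen clusters shrink. This is clear if all of $\mathcal K_0$ shrinks. Otherwise take $a\in\mathcal K_0$ that does not. By Lemma 2, for some $t$ the sketch puts $a$ at distance at least $1/16>2gr$ from all of $\mathcal K_t$. By Lemma 3(b), all of $\mathcal K_t$ shrinks.

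A full node has therefore seen at least $qk^\ell/S\ge k^{\ell+1}$ clusters, which proves the claim.

**The stay.** Since $k^{j+1}>K$, the root never fills. Other nodes are discarded as soon as they fill. A session thus measures at most $(j+1)q$ probes, and Lemma 1 gives $s=\tilde O(q)=\tilde O(K^{1/(j+1)+1/g})$.

**The failures.** A node of positive level passes through at most $q$ lists. Each list has at most $K$ cells, each cell at most $P$ tips, and each tip at most $K$ subcells. So at most $(qK^2P)^j$ level-0 nodes are ever created, and at most $K^{2j}$ exist at one time.

The net of a level-0 node is restarted only when its list grows or the learner steps. Every failed session visits a level-0 cell, and each such cell receives at most $w$ visits. Using $q=\tilde O(K^{3/2})$, the number of failures is at most
$$wK\big[q(qK^2P)^j+K^{2j}\cdot K^3P\big]=\tilde O(K^{4j+6}A^j).\qquad∎$$

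### A.3 Proof of Theorem 2

Take $x^0=0$ and $N=2^h-1$, where $h$ is chosen below. Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\phi(z)=1/(1+e^{-z})$, so that $\phi'\ge1/10$ on $[-2,2]$.

**A chain with small gradients.** Define
$$\chi_m(z)=\Gamma\Big(\frac{z-2}{2^m}\Big),\qquad R_m(z)=\int_{-\infty}^z\Gamma(t-1)\,\Gamma(2^m+3-t)\,dt,\qquad V_m=(2m+1)2^m .$$
For $m\ge1$ we have $0\le R_m\le2^{m+1}$, and $R_m'=1$ on $[2,2^m+2]$.

Take a complete binary tree of height $h$. Number its internal vertices $1,\dots,N$ in left-to-right (in-order) fashion. Number its leaves $0,\dots,N$, so that leaf $t$ lies between vertices $t$ and $t+1$.

Given $y\in\mathbb R^N$ and leaf values $a_t\in[0,1]$, give vertex $i$ at height $m$ the value
$$p_i=R_m(y_i)+(1-\chi_m(y_i))\,p_{\rm left}+\chi_m(y_i)\,(V_{m-1}+p_{\rm right}).\tag{2}$$
Write the value of the root as $Q(y;a)=p(y)+\sum_t\pi_t(y)a_t$. The functions $p$ and $\pi_t$ do not depend on $y_i$ while $y_i\le1$. For $t\ge1$, we have $\pi_t=0$ when $y_t\le2$.

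**Lemma 4.**

*(a) $0\le Q\le V_h$, and $Q$ is nondecreasing in every $y_i$ and every $a_t$.*

*(b) For each $y$, one of the following holds. Either $\partial Q/\partial y_i\ge1$ for some $i$ with $y_i\le N+3$, or some leaf $t$ has $\pi_t=1$, with $y_t>2$ if $t\ge1$ and $y_{t+1}<2$ if $t<N$.*

*(c) Suppose each $a_t$ is zero or is $\phi$ of a single variable, possibly one of the $y_i$. Then the absolute values of the first derivatives of $Q$ sum to at most $Ch^2$. Those of the second derivatives sum to at most $Ch^3$.*

*Proof.* (a) Since $V_m=2V_{m-1}+2^{m+1}$, induction gives $0\le p_i\le V_m$. Hence
$$\partial p_i/\partial y_i=R_m'+\chi_m'\,(V_{m-1}+p_{\rm right}-p_{\rm left})\ge R_m'\ge0 .$$
Each value is also nondecreasing in the values of its children.

(b) Descend from the root, going left if $y_i<2$ and right if $y_i>2^m+2$. Each such move has weight one in (2). If neither condition holds at some vertex, then $R_m'(y_i)=1$ there. Otherwise we reach a leaf, which has the stated properties.

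(c) We have $|\chi_m'|,|\chi_m''|\le C2^{-m}$ and $V_{m-1}\le Ch2^m$. The gradient of (2) is a convex combination of the children's gradients, plus terms of total size at most $Ch$. The Hessian is a convex combination of the children's Hessians, plus terms of total size at most $Ch^2$. Sum over the $h$ levels. ∎

**Nested gates.** Consider strings over $\{1,\dots,N-1\}$ of length at most $j-1$. Nonempty strings are *gates*, and strings of length $j-1$ are *waves*. Each string $u$ has a block of coordinates $y^u\in\mathbb R^N$. Order the coordinates of the subtree of $u$ recursively as
$$y^u_1,\ \text{subtree of }u1,\ y^u_2,\ \dots,\ \text{subtree of }u(N-1),\ y^u_N ,$$
omitting the subtrees when $u$ is a wave.

Let $Q_u=Q(y^u;a)$ with $a_0=a_N=0$ and $a_t=\phi(y^u_{t+1})$ otherwise. Let $\alpha(z)=\Gamma(2z-1)+R_h(z)$. This function vanishes for $z\le1/2$ and is at least $1$ for $z\ge1$.

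For a gate $u=vt$, define
$$D_u=\pi_t(y^v)\big(\phi(y^u_1)-\phi(y^v_{t+1})\big)+Q_u,$$
$$m_u=\alpha(y^v_t)^2+\sum_i\alpha(y^u_i)^2,\qquad l_u=\sum_{z\text{ after the subtree of }u}\alpha(z)^2,$$
$$E_u=\Big(1-\Gamma\Big(\frac{l_u}{1+m_u}\Big)\Big)D_u .$$
Adding $D_u$ diverts the chain of $v$ into the chain of $u$. The cutoff removes the diversion once later coordinates are large.

For a set $\mathcal G$ of gates, put
$$\Phi_{\mathcal G}=\phi(y^\emptyset_1)+Q_\emptyset+\sum_{u\in\mathcal G}E_u-\Xi,\qquad \Xi=\Big(1+\sum_z(-z-1)_+^2\Big)^{1/2},$$
where the last sum is over all coordinates. Call $u$ *active* at $y$ if $m_u\ge1$ and $l_u\le1+m_u$.

**Lemma 5.** *If $u$ is not active at $y$, then $E_u$ vanishes near $y$. At most $Ch$ gates are active at any point. For every $\mathcal G$, we have $\Phi_{\mathcal G}\le Ch^2N$ and $\|\nabla\Phi_{\mathcal G}\|\le Ch^3$, and $\nabla\Phi_{\mathcal G}$ is $Ch^4$-Lipschitz.*

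*Proof.* If $m_u<1$, all coordinates counted in $m_u$ are below $1$, so $D_u$ vanishes nearby. If $l_u>1+m_u$, the cutoff vanishes nearby.

Let $u$ precede $u'$, both active and of the same length. Then $l_u\ge l_{u'}+m_{u'}$ and $l_u\le2m_u$, so
$$l_u+m_u\ge\tfrac32\,(l_{u'}+m_{u'}).$$
For active gates, $1\le l_u+m_u\le3m_u\le CN^3$. Hence at most $Ch$ gates of each length are active.

Clipping the coordinates of $y^u$ to $[0,N+4]$ does not change $p(y^u)$, and a clipped coordinate is at most $\alpha(y^u_i)+3$. Since $p(0)=0$, Lemma 4(c) gives $|D_u|\le Ch^2\sqrt{1+m_u}$.

The functions $\alpha'$ and $\alpha''$ are bounded. At an active point, the gradients and Hessians of $l_u$ and $m_u$ therefore have norm at most $C\sqrt{1+m_u}$. It follows that the gradient and Hessian of the cutoff have norm at most $C/\sqrt{1+m_u}$.

The first term of $D_u$ is a difference of two functions covered by Lemma 4(c). The product rule now gives $\|\nabla E_u\|\le Ch^2$ and $\|\nabla^2E_u\|\le Ch^3$. Also $|E_u|\le1+V_h\le ChN$. Sum over the active gates, and note that $\Xi$ and $\nabla\Xi$ are 1-Lipschitz. ∎

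For a wave $u$, let $[u]$ be the set of its nonempty prefixes. For $1\le i<N$, call $y$ *$(u,i)$-dormant* if every coordinate after $y^u_i$ has absolute value below $1/2$. Put $\mu=1/(20(N+3))$.

**Lemma 6.** *On the set of $(u,i)$-dormant points:*

*(a) if $\mathcal G\supseteq[u]$, then $\Phi_{\mathcal G}$ does not depend on the coordinates after $y^u_{i+1}$;*

*(b) $\|\nabla\Phi_{[u]}(y)-\mu y\|\ge1/20$.*

*Proof.* On this set, every gate in $[u]$ has cutoff equal to $1$.

(a) A coordinate $z$ after $y^u_{i+1}$ can enter $\Phi_{\mathcal G}$ only through a term $\pi_t(y^v)\phi(z)$, with $z=y^{vt}_1$ or $z=y^v_{t+1}$. Such a term vanishes unless $y^v_t>2$, which forces $y^v_t$ to come no later than $y^u_i$. In that case $z$ is not the immediate successor of $y^v_t$. So $z=y^v_{t+1}$, and block $u$ lies in the subtree of $vt$. Then $vt\in[u]$, and the occurrences of this term in $Q_v$ and $D_{vt}$ cancel.

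(b) We have $\Phi_{[u]}=\phi(y_1^\emptyset)-\Xi+\sum_v\widetilde Q_v$, summed over all prefixes $v$ of $u$. Here $\widetilde Q_v$ is $Q_v$ with $a_t$ replaced by $\phi(y^{vt}_1)$ when $vt\in[u]$. Every summand is nondecreasing in every coordinate.

Suppose some coordinate is at most $-2$. On the coordinates below $-1$, we have $\nabla\Phi_{[u]}-\mu y\ge-\nabla\Xi\ge0$ entrywise, and $\|\nabla\Xi\|\ge1/\sqrt2$. This proves (b) in this case.

Now suppose all coordinates exceed $-2$. It suffices to find a coordinate that is at most $N+3$ and whose partial derivative is at least $1/10$. Start with $v=\emptyset$, and maintain the property that $\phi(y^v_1)$ occurs with coefficient $1$.

If $y^v_1\le2$, take this coordinate. Otherwise apply Lemma 4(b) to $y^v$. Its first alternative supplies the required coordinate. In the second, the leaf satisfies $1\le t<N$, because $y^v_1>2$ and $|y^v_N|<1/2$. If $vt\notin[u]$, take $y^v_{t+1}\in(-2,2)$. If $vt\in[u]$, repeat the argument with $vt$. The process stops at $v=u$ at the latest. ∎

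**The losses.** Let $\bar N$ be the total number of coordinates. Let $U\in\mathbb R^{d\times\bar N}$ be uniformly random with orthonormal columns. For $\varrho\ge1$, define
$$\Psi_{\mathcal G}(x)=\Gamma(2-\|x\|/\varrho)\,\Phi_{\mathcal G}(U^\top x),\qquad f_{\mathcal G}(x)=\tfrac\mu2\|x\|^2-\Psi_{\mathcal G}(x).$$
Since $\Phi_{\mathcal G}(0)=-1/2$, Lemma 5 gives $|\Phi_{\mathcal G}(y)|\le Ch^3(1+\|y\|)$. So, uniformly in $\varrho$:

- $\|\nabla\Psi_{\mathcal G}\|\le G_0=Ch^3$;
- $f_{\mathcal G}$ is $L_0$-smooth with $L_0=Ch^4$;
- $f_{\mathcal G}(0)-\inf f_{\mathcal G}\le Ch^2N$.

Take $\varrho=(G_0+1)/\mu$. With Lemma 6(b), this gives
$$\|\nabla f_{[u]}(x)\|\ge1/20\quad\text{if }\|x\|\ge\varrho\text{ or }U^\top x\text{ is }(u,i)\text{-dormant}.\tag{3}$$

The oracle returns $\mu x-(\xi/\theta)\nabla\Psi_{\mathcal G}(x)$, where $\xi\sim\mathrm{Bernoulli}(\theta)$ and $\theta=\min\{1,1600G_0^2/B\}$. Call a query *informative* if $\xi=1$. We may assume that every session makes exactly $T$ queries. It then makes $T\theta\le Ch^6s$ informative queries in expectation.

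The actual losses are the rescaled functions
$$x\mapsto\frac{L_0(40\varepsilon)^2}{L}\,f_{\mathcal G}\Big(\frac{Lx}{40\varepsilon L_0}\Big),$$
with the oracle rescaled accordingly. They satisfy (A1) and (A2). They satisfy (A3) if $Ch^6N\le A$, and we take the largest such $h$. Thus $N=\Theta(A/\log^6A)$, and $h$ is large when $c$ is small.

A gradient norm of $1/20$ becomes $2\varepsilon$ after rescaling. We continue in the unscaled variables.

**The clusters and the schedule.** Let $\kappa=(C_1h/K)^{1/j}$ for a large constant $C_1$. Put $\mathcal C_\emptyset=\{1,\dots,K\}$, and form $\mathcal C_{vt}$ by keeping each element of $\mathcal C_v$ independently with probability $\kappa$.

Take a wave $u$ and a gate $v\notin[u]$. Let $v'$ be the shortest prefix of $v$ that is not a prefix of $u$. Then $|\mathcal C_u|$ and $|\mathcal C_u\cap\mathcal C_{v'}|$ are binomial, with means $K\kappa^{j-1}$ and $K\kappa^j=C_1h$. By Chernoff bounds, with positive probability all these variables are within a factor of two of their means. Fix such an outcome. Every $\mathcal C_u$ is then nonempty, and
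$$|\mathcal C_u\cap\mathcal C_v|\le4\kappa|\mathcal C_u|\qquad\text{for all waves }u\text{ and gates }v\notin[u].\tag{4}$$

All clients of cluster $a$ have the loss $f_{\mathcal G_a}$, where $\mathcal G_a$ is the set of gates $v$ with $a\in\mathcal C_v$. Thus $M=0$.

The waves arrive in lexicographic order. Wave $u$ consists of $n_0=\lfloor N/(Ch^6s)\rfloor\ge1$ sessions, whose clusters are independent and uniform in $\mathcal C_u$. All these clusters satisfy $\mathcal G_a\supseteq[u]$. The total $n=(N-1)^{j-1}n_0$ lies in the stated range.

**No wave finishes its chain.** Choose the constant in $n_0$ so that a wave has at most $N/8$ informative queries in expectation. By a Chernoff bound, with probability at least $19/20$ every wave has at most $N-2$. Condition on such coins, on the schedule, and on the algorithm's randomness.

Consider an ideal run with a pointer $(u,i)$, which is set to $(u,1)$ when wave $u$ begins. An informative query is answered with all columns of $U$ after $y^u_{i+1}$ replaced by zero, and then $i$ increases by one.

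A query or output made at pointer $(u,i)$ depends only on the columns up to $y^u_i$. Given these, each later column is uniform on the unit sphere of a subspace of dimension at least $d-\bar N$. By Chebyshev's inequality, the probability that some query or output $x$ with $\|x\|\le2\varrho$ has $U^\top x$ not dormant for its pointer is at most
$$\frac{16\varrho^2\,n(T+1)\bar N}{d-\bar N}.$$
This is at most $1/20$ for large $d$.

Outside this event, Lemma 6(a) shows inductively that the real and ideal runs coincide. By (3), with probability at least $9/10$, every output $x$ of every wave $u$ satisfies $\|\nabla f_{[u]}(x)\|\ge1/20$.

**Earlier waves do not help.** Fix a session of wave $u$. Its cluster $a$ is uniform in $\mathcal C_u$. It is independent of $U$, of the past, and of the randomness of the oracle and the algorithm.

Imagine running this session against $f_{[u]}$. This run does not depend on $a$. At each informative query, and at the output, at most $Ch$ gates are active. Suppose that $a\notin\mathcal C_v$ for all of these gates $v$ outside $[u]$. By Lemma 5, the real session then has the same transcript, and $\nabla f_{\mathcal G_a}=\nabla f_{[u]}$ at its output.

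By (4), the supposition fails with probability at most
$$4\kappa\cdot Ch\,(T\theta+1)\le C h^8s/K^{1/j}\le1/10 .$$
The session therefore fails with probability at least $4/5$. ∎

### A.4 Proof of Corollary 3

Under the hypotheses, every fixed positive power of $K$ dominates all logarithmic factors, and every fixed power of $K$ is $A^{o(1)}$.

For the upper bound, apply Theorem 1 with $g=\lceil\log_2K\rceil$ and $\delta=1/n$. This is possible because $\gamma>1/(j+1)$. For the lower bound, apply Theorem 2, which is possible because $\gamma<1/j$, and extend its schedule arbitrarily to $n$ sessions.

With known labels, keep one path per cluster. Each client measures the tip and is either served or takes a step. A cluster supports every step of its own path, so completing the path would contradict Lemma 2 with $b=a$. When all estimates are accurate, at most $KP$ sessions fail.

Conversely, the construction of Appendix A.3 with $j=1$ has no gates. It uses a single loss and needs only $1\le s\le cA/\log^{12}A$. Presenting $K$ independent copies in succession forces $\tilde\Omega(KA/s)$ expected failures, even with known labels. ∎

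### A.5 Proof of Theorem 4

Use probes and paths as before, now with $\tau=1/(3000g^3)$. Put
$$r_1=10g\tau,\qquad\rho=22g^2\tau,\qquad r_2=90g^2\tau,\qquad D=\lceil8\lambda\iota\rceil .$$
Then $2gr_2<1/16$. Let $H$ be the least positive integer with $2^H>160H^4KDS$, and let $b=16H^2$. Thus $2^H=\tilde O(K^{1+2/g})$.

**The algorithm.** There is one global list $Z$ of sketches. A client measures all of $Z$, including sketches added during its session. It takes *turns* until it is served or its budget runs out. Turns are numbered across sessions. For each scale $e=1,\dots,H$, they are divided into *epochs* of $2^eP$ turns, and the following structure is maintained.

- **Cells.** Each epoch has its own net, using $Z$ as it was at the start of the epoch. Each center has its own independent radius $2\tau J$, where $1\le J\le g+1$ and $\Pr[J>i]=\lambda^{-i}$ for $0\le i\le g$. A turn belongs to the oldest cell that covers its measurement, or else opens a cell.
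- **Windows.** The turns of a cell are divided into consecutive *windows* of $bP$ turns. Distances in a window use $Z$ as it was at the start of the window.
- **Paths.** Each turn adds its measurement to the window's pool. If at least $P$ pool entries lie within $\rho$ of it, they are removed, and a path is opened with this measurement as its center.
- **Steps.** The client measures the tip of every incomplete path in the window whose center is within $2\rho$ of its measurement, and steps along the result.

If any tip measurement has norm at most $1/2$, the client is served and the turn is cancelled at all scales. Otherwise, at the end of the turn, radii are drawn for new centers and the sketches of newly completed paths are appended to $Z$.

We work on the event that all estimates are accurate, all sketches satisfy Lemma 2, and Claim 1 below holds. By a union bound, it has probability at least $1-\delta$.

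**Claim 1.** *A cluster visits at most $D$ cells in each epoch.*

Fix a cluster and a new center at distance $x$ from the cluster's response. Let $i\ge1$ be least with $2\tau i\ge x-\tau$. The cell can receive the cluster only if $J\ge i$. If $J>i$, it covers every measurement of the cluster, which then visits no younger cell.

For $i\le g$ we have $\Pr[J>i\mid J\ge i]=1/\lambda$. So the cluster visits more than $\lambda\iota+2$ such cells with probability at most $e^{-\iota}$. Any other cell that it visits has $J=g+1$. There are at most $K$ centers, and each has $J=g+1$ with probability $1/K$. The number of these exceeds $5\iota$ with probability at most $e^{-\iota}$.

**Claim 2.** *At each scale, at most $KDS$ windows complete a path.*

Clusters that step on one path are within $4\rho+2\tau\le r_2$ at the start of the window. By Lemmas 2 and 3, if the path is completed, one of them $r_2$-shrinks during the window. Charge the window to that cluster.

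By Claim 1, the windows visited by a cluster form at most $D$ sequences of disjoint time intervals: the $i$-th sequence uses the $i$-th cell that it visits in each epoch. Each sequence is charged at most $S$ times.

Call a cluster *stable* in an epoch if it does not $r_1$-shrink over that epoch.

**Claim 3.** *A window that completes no path contains at most $2P$ turns of stable clusters.*

Clusters of one cell start the epoch within $4(g+1)\tau+2\tau\le r_1$ of each other. By Lemma 3, the stable ones remain within $2gr_1$. Their measurements therefore remain within $\rho$.

By the $P$-th stable turn, some stable entry has been removed from the pool. The center of the corresponding path is within $2\rho$ of every stable measurement. Another $P$ stable turns would complete that path.

**Counting turns.** Suppose that $W=2^HP$ turns take place, and put $w_0=4PD$. Call an epoch *heavy* for cluster $a$ if it contains at least $w_0$ turns of $a$. Call it *critical* if it is heavy and neither of its halves is. Let $n_a$ be the number of critical epochs of $a$.

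Every heavy epoch contains a critical one, so $a$ has at most $Hn_a$ heavy epochs. Each of its turns lies in a maximal non-heavy interval, which is either the whole time range or half of a heavy epoch. So $a$ takes at most $w_0(2Hn_a+1)$ turns.

The critical epochs of $a$ are disjoint, so $a$ is unstable in at most $S$ of them. Hence there are at least
$$\frac W{2Hw_0}-K(S+1)$$
pairs consisting of a cluster and a critical epoch in which it is stable.

Each cell has at most one window with fewer than $bP$ turns. By Claims 1 and 3, each pair therefore contributes at least $w_0-2PD=w_0/2$ stable turns to windows that have $bP$ turns or complete a path. By Claims 2 and 3, each scale has at most $2W/b+bPKDS$ such turns. Thus
$$\frac{W}{4H}-2PDK(S+1)\le\frac{W}{8H}+16H^3PKDS .$$
This gives $W\le160H^4KDS\cdot P$, contradicting the choice of $H$. So fewer than $2^HP=\tilde O(K^{1+2/g}A)$ turns ever take place.

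**Counting failures.** Opening a path removes at least $P$ pool entries, so $|Z|\le H2^H$ and each window has at most $b$ paths. Measuring $Z$ therefore costs $\tilde O(K^{1+2/g}B)$ samples, and a turn costs $\tilde O(B)$.

Choose $s_0$ so that measuring $Z$ uses at most half of the budget. Every failed session then takes $\tilde\Omega(s)$ turns, so at most $\tilde O(K^{1+2/g}A/s)$ sessions fail. ∎
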